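# The Possible Limiting Distributions of the Frequency Spectrum in Power Law Species Sampling Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a sample of size $n$ contains $K_n$ species, $M_{jn}$ of them seen $j$ times. Maller and Shemehsavar showed that in three Poisson–Dirichlet families of index $\alpha\in(0,1)$ the vector $\sqrt{K_n}(M_{jn}/K_n-q_j)_{j\ge1}$, with Sibuya probabilities $q_j$, has one and the same limit $N(\mathbf 0,\mathbf Q)$. We find every limit, in finite dimensional distributions, that this vector can have in sampling from a random discrete distribution with infinitely many atoms.

The limits are exactly the convolutions $N(\mathbf 0,\mathbf Q^0)*\nu$, with $\mathbf Q^0\le\mathbf Q$ explicit and $\nu$ arbitrary. For normalised subordinators with a Lévy density they are exactly the laws $N(\mathbf 0,\mathbf Q)*\nu$. If the first absolute moment of each coordinate stays bounded, the possible $\nu$ in the general case are exactly those generated by the derivatives of a smooth stationary process with integrable derivatives. Finite limiting variances then determine all the limiting covariances. Bounded moments of every order below 1 do not suffice for this.

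## 1 Introduction

In the construction of Kingman (1975), the jumps of a subordinator over a fixed time interval are divided by their sum and read as the frequencies of species in a population. An $\alpha$-stable subordinator gives the distribution $\mathrm{PD}_\alpha$. Running a tempered or a truncated stable subordinator for a gamma distributed time gives, respectively, $\mathrm{PD}(\alpha,\theta)$ with $\theta>0$ (Pitman & Yor, 1997) and $\mathrm{PD}_\alpha^{(r)}$ (Ipsen & Maller, 2017).

By a *model* we mean any random sequence $(p_i)$ of infinitely many positive frequencies with sum 1. Let $\mathcal F$ be the $\sigma$-field of the variables used to construct it. Given $\mathcal F$, individuals are drawn independently with these frequencies. Among the first $n$, let $K_n$ count the species present and $M_{jn}$ those present exactly $j$ times. Fix $\alpha\in(0,1)$ throughout, and put

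$$q_j(s)=(-1)^{j-1}\binom sj,\qquad q_j=q_j(\alpha),\qquad Z_{jn}=\sqrt{K_n}\Big(\frac{M_{jn}}{K_n}-q_j\Big).$$

Convergence in distribution ($\Rightarrow$) of $\mathbf Z_n=(Z_{jn})_{j\ge1}$ always refers to finite dimensional distributions.

Maller & Shemehsavar (2023), hereafter "MS", show in their Theorems 2.1, 3.1 and 4.2 that all three families satisfy

$$\mathbf Z_n\Rightarrow N(\mathbf 0,\mathbf Q),\qquad Q_{ij}=q_i\mathbf 1_{\{i=j\}}-q_iq_j, \tag{1.1}$$

independently of the limit of $K_n/n^\alpha$. They expect their methods to reach further models. We ask how far the conclusion itself can go. Can another model have a faster norming, a more concentrated limit, or a limit of a different shape?

Section 2 gives a lower bound for all models: every limit has an explicit normal factor $N(\mathbf 0,\mathbf Q^0)$. Section 3 shows that in Kingman's construction with a Lévy density the factor is the whole of $N(\mathbf 0,\mathbf Q)$, so the MS limit is the most concentrated one available there.

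Section 4 shows that every law allowed by these bounds occurs. A relative change $o(w^{\alpha/2})$ in the stable Lévy density as $w\downarrow0$ preserves (1.1). Changes of at most $w^{\alpha/2}\ell(w)$, with $\ell\to\infty$ arbitrarily slowly, already produce every law $N(\mathbf 0,\mathbf Q)*\nu$.

Section 5 finds the much smaller class of limits possible when first moments stay bounded. Earlier work is discussed in Section 6, and the lemmas are proved in Section 7.

## 2 A Lower Bound for All Models

For $x>0$ and $j\ge1$ let

$$\pi_+(x)=1-e^{-x},\qquad \pi_j(x)=\frac{e^{-x}x^j}{j!},\qquad g_j=\pi_j-q_j\pi_+ .$$

Write $\rho_\alpha(x)=c_\alpha x^{-\alpha-1}$, with $c_\alpha=\alpha/\Gamma(1-\alpha)$, for the stable Lévy density. For $0<\operatorname{Re}s<1$,

$$\int_0^\infty\pi_+(x)\frac{dx}{x^{s+1}}=\frac{\Gamma(1-s)}s,\qquad \int_0^\infty\pi_j(x)\frac{dx}{x^{s+1}}=q_j(s)\frac{\Gamma(1-s)}s. \tag{2.1}$$

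Using (2.1), define

$$R_{ij}=\int_0^\infty g_ig_j\rho_\alpha\,dx=2^\alpha\Big\{\binom{i+j}{i}\frac{q_{i+j}}{2^{i+j}}-q_iq_j(1-2^{-i}-2^{-j})\Big\},\qquad \mathbf Q^0=\mathbf Q-\mathbf R.$$

Let $\mathcal H$ be the linear span of the functions $\pi_+(cx)$ and $\pi_j(cx)$, $c>0$, $j\ge1$. It is closed under products and under $h\mapsto xh'(x)$. Each $h\in\mathcal H$ satisfies $|h|\le C_h\pi_+$ and $\int|h'|<\infty$.

For a model, set

$$\Phi(t)=\sum_i\pi_+(tp_i),\qquad \Phi_j(t)=\sum_i\pi_j(tp_i),\qquad Y_j(t)=\frac{\Phi_j(t)-q_j\Phi(t)}{\sqrt{\Phi(t)}}.$$

Below, $\xi$ denotes a real vector with finitely many nonzero entries.

**Theorem 2.1.** *In any model, $\mathbf Z_n$ converges in distribution if and only if $\mathbf Y(n)$ does. If $\mathbf Y(n)\Rightarrow\nu$, then*

$$\mathbf Z_n\Rightarrow N(\mathbf 0,\mathbf Q^0)*\nu .$$

**Remark.** Since $Q^0_{11}=\alpha(1-\alpha)(1-2^{\alpha-2})$, no model reduces the limiting variance $\alpha(1-\alpha)$ of $Z_{1n}$ in (1.1) by as much as one half. Also, under (2.2) below, Part (iii) of Lemma 2.1 shows that $Z_{1n}-c_n$ cannot tend to 0 in probability for any constants $c_n$. So no norming faster than $\sqrt{K_n}$ is possible.

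**Proof of Theorem 2.1:** The main work is in the following lemma.

**Lemma 2.1.** *(i) In any model, $E\{(Z_{jn}-Y_j(n))^2\mid\mathcal F\}\le C$ for an absolute constant $C$. Moreover $K_n/\Phi(n)\to1$ and $M_{jn}/K_n-\Phi_j(n)/\Phi(n)\to0$ in probability.*

*Suppose in addition that*

$$M_{1n}/K_n\to\alpha\quad\text{in probability}. \tag{2.2}$$

*(ii) For $h\in\mathcal H$, $\sum_ih(tp_i)/\Phi(t)\to\int h\rho_\alpha$ in probability as $t\to\infty$.*

*(iii) $E\{\exp(\mathrm i\xi^T(\mathbf Z_n-\mathbf Y(n)))\mid\mathcal F\}\to\exp(-\xi^T\mathbf Q^0\xi/2)$ in probability.*

If either $\mathbf Z_n$ or $\mathbf Y(n)$ converges, then $Z_{1n}$ is tight by (i). Since $K_n\to\infty$ and $q_1=\alpha$, (2.2) holds. Then (iii) gives

$$Ee^{\mathrm i\xi^T\mathbf Z_n}=e^{-\xi^T\mathbf Q^0\xi/2}\,Ee^{\mathrm i\xi^T\mathbf Y(n)}+o(1),$$

and Lévy's continuity theorem completes the proof. □

## 3 A Lower Bound for Kingman's Construction

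Let $\rho\ge0$ satisfy $\int_0^\infty\rho=\infty$ and $\int_0^\infty(1\wedge w)\rho(w)\,dw<\infty$. Given a random variable $\gamma>0$, let $(w_i)$ be a Poisson process with intensity $\gamma\rho$. Put $S=\sum w_i$ and $p_i=w_i/S$. We call this a *mixed subordinator model*, and a *subordinator model* when $\gamma=1$. Write

$$\rho[h](t)=\int_0^\infty h(tw)\rho(w)\,dw,\qquad \psi=\rho[\pi_+],\qquad B_j=\frac{\rho[g_j]}{\sqrt\psi},\qquad \bar\rho(w)=\int_w^\infty\rho .$$

**Theorem 3.1.** *Consider a mixed subordinator model.*

*(i) $\mathbf Z_n$ converges in distribution if and only if $\sqrt\gamma\,\mathbf B(n/S)$ does. If $\sqrt\gamma\,\mathbf B(n/S)\Rightarrow\nu$, then $\mathbf Z_n\Rightarrow N(\mathbf 0,\mathbf Q)*\nu$.*

*(ii) If $\bar\rho(w)=cw^{-\alpha}+o(w^{-\alpha/2})$ as $w\downarrow0$, with $c>0$, then (1.1) holds.*

**Remark.** Part (ii) covers $\mathrm{PD}_\alpha$, $\mathrm{PD}_\alpha^{(r)}$ and $\mathrm{PD}(\alpha,\theta)$ with $\theta>0$, where the remainder is $O(1)$. It also covers every $\rho$ with $\rho(w)/\rho_\alpha(w)=1+o(w^{\alpha/2})$.

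**Proof of Theorem 3.1:** For $0\le m\le k$ and $k,k'>0$, direct calculation gives

$$\frac{m-q_jk}{\sqrt k}-\frac{m'-q_jk'}{\sqrt{k'}}=\frac{(m-q_jk)-(m'-q_jk')}{\sqrt{k'}}+\Delta,\qquad |\Delta|\le\Big|\frac mk-q_j\Big|\frac{|k-k'|}{\sqrt{k'}}. \tag{3.1}$$

For $h\in\mathcal H$ let

$$U_h(t)=\frac{\sum_ih(tw_i)-\gamma\rho[h](t)}{\sqrt{\gamma\psi(t)}}.$$

By (3.1),

$$\big|Y_j(t)-\sqrt\gamma B_j(t/S)-U_{g_j}(t/S)\big|\le\Big|\frac{\Phi_j(t)}{\Phi(t)}-q_j\Big|\,|U_{\pi_+}(t/S)|. \tag{3.2}$$

The next lemma handles the dependence between $S$ and $U_h$.

**Lemma 3.1.** *Let $h\in\mathcal H$.*

*(i) $E\sup_{t_0\le t\le et_0}U_h(t)^2\le C_h$ for all $t_0>0$.*

*(ii) $S$ has a density. Given $\gamma$, let $S^*$ be a copy of $S$ independent of $(w_i)$. Then for any measurable $\phi_n$ with $|\phi_n|\le1$,*

$$E\phi_n(\gamma,S)e^{\mathrm iU_h(n/S)}-E\phi_n(\gamma,S^*)e^{\mathrm iU_h(n/S^*)}\to0 .$$

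By Part (i) of the lemma, $U_h(n/S)$ is tight. Since $\psi(t)\to\infty$, we get, in probability,

$$\frac{\Phi(n)}{\gamma\psi(n/S)}\to1,\qquad \frac{\sum_ih(np_i)}{\Phi(n)}-\frac{\rho[h](n/S)}{\psi(n/S)}\to0. \tag{3.3}$$

Taking $h=\pi_1$ and using Lemma 2.1(i), tightness of either $Z_{1n}$ or $B_1(n/S)$ implies (2.2). Assume (2.2) from now on. At $t=n$, the right side of (3.2) tends to 0 in probability by Lemma 2.1(ii).

Let $g=\sum\xi_jg_j$. The exponential formula for Poisson processes gives

$$E\{e^{\mathrm iU_g(t)}\mid\gamma\}=\exp\Big(-\frac{\rho[g^2](t)}{2\psi(t)}+O\big((\gamma\psi(t))^{-1/2}\big)\Big).$$

At $t=n/S^*$ this tends in probability to $e^{-\xi^T\mathbf R\xi/2}$. Here we use (3.3), Lemma 2.1(ii), and the equality in law of $(\gamma,S^*)$ and $(\gamma,S)$. Since the $\phi_n$ in Lemma 3.1(ii) are arbitrary, $E\{e^{\mathrm iU_g(n/S)}\mid\gamma,S\}$ has the same limit in $L^1$.

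Combining this with Lemma 2.1(iii) and $\mathbf Q=\mathbf Q^0+\mathbf R$, we obtain

$$E\Big\{\exp\Big(\mathrm i\xi^T\big(\mathbf Z_n-\sqrt\gamma\,\mathbf B(n/S)\big)\Big)\Bigm|\gamma,S\Big\}\to e^{-\xi^T\mathbf Q\xi/2} \tag{3.4}$$

in probability. Part (i) follows from the continuity theorem.

For Part (ii), integrate by parts to get $\rho[g_j](t)=\int_0^\infty g_j'(x)\bar\rho(x/t)\,dx$. The term $cw^{-\alpha}$ contributes 0 by (2.1). For each $\varepsilon>0$ the remainder in $\bar\rho$ is at most $\varepsilon w^{-\alpha/2}+C_\varepsilon$ in modulus, so $\rho[g_j](t)=o(t^{\alpha/2})$. Similarly $\psi(t)\sim c\Gamma(1-\alpha)t^\alpha$. Hence $B_j(t)\to0$, and Part (i) applies. □

## 4 Attaining Every Distribution Allowed by the Bounds

**Theorem 4.1.** *Let $\nu$ be any probability distribution on $\mathbb R^{\mathbb N}$.*

*(i) Let $\ell$ be a positive function on $(0,1)$ with $\ell(w)\to\infty$ as $w\downarrow0$. There is a smooth Lévy density $\rho$, equal to $\rho_\alpha$ on $[1,\infty)$ and satisfying*

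$$|\rho(w)/\rho_\alpha(w)-1|\le w^{\alpha/2}\ell(w),\qquad 0<w<1,$$

*whose subordinator model has $\mathbf Z_n\Rightarrow N(\mathbf 0,\mathbf Q)*\nu$.*

*(ii) There is a model with $\mathbf Z_n\Rightarrow N(\mathbf 0,\mathbf Q^0)*\nu$.*

*In both models $K_n/n^\alpha$ converges in probability to a positive variable, of which $\mathbf Z_n$ is asymptotically independent. In both, $\sup_nE|Z_{jn}|^\kappa<\infty$ whenever $0<\kappa<1$ and $\int|v_j|^\kappa\nu(d\mathbf v)<\infty$.*

**Remark.** The convergence is along the full sequence of sample sizes, and one model serves for all $j$ at once. By Theorem 3.1(ii), the scale $w^{\alpha/2}$ is sharp.

**Proof of Theorem 4.1:**

*Step 1: perturbing the stable density.* Call a continuous function $\zeta$ on $\mathbb R$ *admissible* if $|\zeta(u)|\le\alpha\max(u,0)/4$. For such $\zeta$ set

$$\rho(w)=\rho_\alpha(w)\big(1+w^{\alpha/2}\zeta(-\log w)\big).$$

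Then $\rho/\rho_\alpha$ and $\psi(t)/t^\alpha$ lie in $[\frac12,\frac32]$, and $\psi(t)/t^\alpha\to1$. Since $\rho_\alpha[g_j]=0$, the substitution $w=e^{-v}$ gives

$$B_j(t)=\sqrt{t^\alpha/\psi(t)}\;(k_j*\zeta)(\log t),\qquad k_j(v)=c_\alpha e^{-\alpha v/2}g_j(e^v). \tag{4.1}$$

Each $k_j$ is a Schwartz function. By (2.1), with $s=\alpha/2+\mathrm i\omega$,

$$\hat k_j(\omega)=\int e^{-\mathrm i\omega v}k_j(v)\,dv=c_\alpha\frac{\Gamma(1-s)}{s}\big(q_j(s)-q_j\big).$$

As $q_1(s)=s$, the transform $\hat k_1$ has no real zero. Writing $D=d/du$, we also have

$$k_j=P_j(D)k_1,\qquad P_j(z)=\frac{q_j(z+\alpha/2)-q_j}{z-\alpha/2}. \tag{4.2}$$

Here $P_j$ is a real polynomial of degree exactly $j-1$.

Every Schwartz function with compactly supported Fourier transform equals $k_1*\sigma$ for a Schwartz function $\sigma$. Such functions are dense in Schwartz space, as is $C_c^\infty(\mathbb R)$. Hence $k_1*C_c^\infty(\mathbb R)$ is dense too.

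*Step 2: choosing $\zeta$.* We need a smooth function whose derivatives imitate unrelated functions.

**Lemma 4.1.** *Let $0<\kappa<1$ and $\varepsilon>0$, and let $v_1,\dots,v_J$ be bounded measurable functions on $(0,1)$. There is $\chi\in C_c^\infty(0,1)$ with $\int_0^1|P_j(D)\chi-v_j|^\kappa<\varepsilon$ for all $j\le J$.*

Choose a Borel map $\mathbf v:\mathbb R\to\mathbb R^{\mathbb N}$ of period 1 which carries Lebesgue measure on $(0,1)$ to $\nu$. Put $v_j^m=v_j\mathbf 1_{\{|v_j|\le m\}}$ and $\kappa_m=m/(m+1)$. For $m\ge1$, Lemma 4.1 and Step 1 give real functions $\chi_m\in C_c^\infty(0,1)$ and $\zeta_m\in C_c^\infty(\mathbb R)$ such that, for $j\le m$,

$$\|P_j(D)\chi_m-v_j^m(m\,\cdot)\|_{L^{\kappa_m}(0,1)}\le\frac1m,\qquad |k_j*\zeta_m-P_j(D)\chi_m|(u)\le\frac1{m(1+u^2)}. \tag{4.3}$$

Put $\zeta_0=\chi_0=0$ and

$$\zeta(u)=\sum_{l\ge1}\zeta_{m(l)}(u-l),$$

where the integers $m(l)\uparrow\infty$ are chosen as follows. Let $A_m=\sup_u\sum_{l\in\mathbb Z}|\zeta_m(u-l)|$ and $\lambda(u)=\min(\alpha u/4,\ell(e^{-u}))$. Take $u_m\ge m$ with $\lambda\ge A_1+\dots+A_m$ on $[u_m,\infty)$. Use the index $m$ only for $l$ so large that $\zeta_m(\cdot-l)$ is supported in $[u_m,\infty)$.

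The sum is then locally finite and vanishes for $u\le0$. For $u>0$ the sum of the moduli of its terms is at most $\lambda(u)$. So $\zeta$ is smooth and admissible, and $\rho$ obeys the bound in (i).

Let $y_j=k_j*\zeta$. Summing the second bound in (4.3) over translates shows that $y_j(l+u)-P_j(D)\chi_{m(l)}(u)\to0$ uniformly in $u\in[0,1]$ as $l\to\infty$. The finitely many translates with index below $j$ are Schwartz functions and do not affect this. By the first bound in (4.3),

$$y_j(l+\cdot)-v_j(m(l)\,\cdot)\to0\quad\text{in measure on }(0,1). \tag{4.4}$$

Since $y_j$ is bounded on every left half line, we also have

$$\sup_{l\in\mathbb Z}\int_l^{l+1}|y_j|^\kappa<\infty\qquad\text{if }0<\kappa<1\text{ and }v_j\in L^\kappa(0,1). \tag{4.5}$$

Let $F$ be a bounded Lipschitz function of finitely many coordinates. By (4.4) and periodicity,

$$\int F(\mathbf y(u-v))f(v)\,dv\to\int F\,d\nu\int f(v)\,dv,\qquad u\to\infty,$$

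when $f$ is the indicator of a bounded interval. By approximation this holds for all $f\in L^1$. With (4.1), any positive variable $S$ with a density therefore satisfies

$$(\mathbf B(n/S),S)\Rightarrow\nu\otimes\operatorname{law}(S). \tag{4.6}$$

*Step 3: the subordinator model.* By (4.6) and (3.4), $(\mathbf Z_n,S)$ converges to the product of $N(\mathbf 0,\mathbf Q)*\nu$ and the law of $S$. By (3.3) and Lemma 2.1(i), $K_n/n^\alpha\to S^{-\alpha}$ in probability. For the moments we use the following.

**Lemma 4.2.** *In a subordinator model with $\frac12\rho_\alpha\le\rho\le\frac32\rho_\alpha$, the density of $\log S$ is at most $Ce^{-c|v|}$ for some $c>0$.*

Lemmas 3.1(i) and 4.2 and the Cauchy–Schwarz inequality give

$$E|U_h(n/S)|\le C\sum_{l\in\mathbb Z}P(l\le\log S<l+1)^{1/2}<\infty .$$

So by (3.2) and Lemma 2.1(i), for every admissible $\zeta$,

$$\sup_nE|Z_{jn}-B_j(n/S)|<\infty. \tag{4.7}$$

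Finally $\sup_nE|B_j(n/S)|^\kappa<\infty$ by (4.5) and Lemma 4.2. This proves all the claims for (i).

*Step 4: the quantile model.* For any admissible $\zeta$, define $w_i$ by $\bar\rho(w_i)=i$, $i\ge1$. Then $\sum w_i\le s_0$ for a constant $s_0$ depending only on $\alpha$. Let $\log(S/s_0)$ be uniform on $(0,1)$. Put $w_0=S-\sum_{i\ge1}w_i$, and $p_i=w_i/S$ for $i\ge0$.

The counting function $\#\{i:w_i\ge w\}$ differs from $\bar\rho(w)$ by at most 1. Integration by parts gives $|\sum_ih(np_i)-\rho[h](n/S)|\le\int|h'|$ for $h\in\mathcal H$. Thus $\Phi(n)/n^\alpha\to S^{-\alpha}$ and, by (3.1),

$$|Y_j(n)-B_j(n/S)|\le C_jn^{-\alpha/2}, \tag{4.8}$$

with $C_j$ not depending on $\zeta$. For the $\zeta$ of Step 2, the claims for (ii) now follow from (4.5), (4.6) and Lemma 2.1. □

## 5 Limits with Bounded First Moments

In this section we impose the condition

$$\sup_nE|Z_{jn}|<\infty\quad\text{for every }j. \tag{5.1}$$

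It holds for $\mathrm{PD}_\alpha$, by (4.7) with $\zeta=0$.

### 5.1 General Models

Call a real, strictly stationary process $(X(u))_{u\in\mathbb R}$ *regular* if it has $C^\infty$ paths and $E|X^{(l)}(0)|<\infty$ for all $l\ge0$. Recall the polynomials $P_j$ in (4.2).

**Theorem 5.1.** *A distribution is the limit of $\mathbf Z_n$ in some model satisfying (5.1) if and only if it equals $N(\mathbf 0,\mathbf Q^0)*\nu$, where $\nu$ is the law of $(P_j(D)X(0))_{j\ge1}$ for a regular process $X$.*

**Proof of Theorem 5.1:** *Necessity.* From $(j+1)q_{j+1}(s)=(j-s)q_j(s)$ we get

$$xg_j'=jg_j-(j+1)g_{j+1}-q_jg_1,\qquad (j+1)P_{j+1}(z)=\big(j-\tfrac\alpha2-z\big)P_j(z)-q_j. \tag{5.2}$$

Put $y_j(u)=Y_j(e^u)$ and $a(u)=\Phi_1(e^u)/\Phi(e^u)\in[0,1]$. Since $t\Phi'(t)=\Phi_1(t)$,

$$y_j'=(j-a/2)y_j-(j+1)y_{j+1}-q_jy_1. \tag{5.3}$$

Now $|Y_j(t)|\le\sqrt{\Phi(t)}\le\sqrt t$, so (5.3) gives $|Y_j'(t)|\le C_j/\sqrt t$. We may therefore pass from integer to real $t$. Theorem 2.1, Lemma 2.1(i) and (5.1) give $\mathbf y(u)\Rightarrow\nu$ as $u\to\infty$, and $\sup_{u\ge0}E|y_j(u)|<\infty$.

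By (5.3), $\sup_{u\ge0}E|y_j'(u)|<\infty$ also. Hence $E\sup_{[u,u+1]}|y_j|$ is bounded over $u\ge0$. A second use of (5.3) shows that $E\sup_{[u,u+1]}|y_j'|$ is bounded too.

Let $\tau_m$ be uniform on $[m,2m]$ and independent of the model. By Arzelà–Ascoli, the processes $\mathbf y(\tau_m+\cdot)$ are tight in $C(\mathbb R)^{\mathbb N}$. Let $\mathbf y^*$ be a subsequential limit. It is stationary, because the laws of $\tau_m$ and $\tau_m+h$ differ by at most $|h|/m$ in total variation. Also $\mathbf y^*(0)$ has law $\nu$.

By Lemma 2.1(ii), $E|a(u)-\alpha|\to0$. So the integrated form of (5.3) passes to the limit, and $\mathbf y^*$ solves (5.3) with $a=\alpha$. It follows that $\mathbf y^*$ is smooth and, by (5.2), that $y_j^*=P_j(D)X$ with $X=y_1^*$. Fatou's lemma gives $E|y_j^*(0)|<\infty$. Since $\deg P_j=j-1$, the process $X$ is regular.

*Sufficiency.* Let $X$ be regular. Take a real Schwartz function $\varphi$ with integral 1 and compactly supported Fourier transform. Put $\varphi_\varepsilon=\varepsilon^{-1}\varphi(\cdot/\varepsilon)$, and write $\varphi_\varepsilon=k_1*\sigma_\varepsilon$ as in Step 1 of Section 4.

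Each map $u\mapsto X^{(l)}(u)$ is bounded and Lipschitz into $L^1(P)$. Hence, as $\varepsilon\downarrow0$,

$$(\varphi_\varepsilon^{(l)}*X)(0)=(\varphi_\varepsilon*X^{(l)})(0)\to X^{(l)}(0)\quad\text{in }L^1(P).$$

For fixed $\varepsilon$, replacing $X$ on the left by $X_H=X\mathbf 1_{\{|X|\le H\}}$ causes an $L^1$ error which vanishes as $H\to\infty$. So for suitable $\varepsilon$ and $H$, the process $\zeta_m=\sigma_\varepsilon*X_H$ is bounded by a constant $H_m$ and satisfies

$$E|(k_j*\zeta_m)(u)-P_j(D)X(u)|\le1/m,\qquad j\le m,\ u\in\mathbb R.$$

For $0<u_1<u_2<\cdots$ tending to infinity, let $T_m$ be the tent function with support $[u_m,u_{m+2}]$ and peak value 1 at $u_{m+1}$. Then $\sum T_m=1$ on $[u_2,\infty)$. Space the $u_m$ so widely that $H_m\le\alpha u_m/4$ and $H_m\operatorname{Lip}(T_m)\le2^{-m}$.

The random function $\zeta=\sum T_m\zeta_m$ is admissible. The difference $k_j*(T_m\zeta_m)-T_m\,(k_j*\zeta_m)$ is bounded by $2^{-m}\int|vk_j(v)|\,dv$, and for fixed $m$ it tends to 0 at $+\infty$. Therefore

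$$E|(k_j*\zeta)(u)-P_j(D)X(u)|\to0,\qquad u\to\infty.$$

Form the quantile model of $\zeta$, with $S$ independent of $X$. By (4.1), (4.8) and stationarity, $\mathbf Y(n)\Rightarrow\nu$ and each $Y_j(n)$ is bounded in $L^1$. Theorem 2.1 and Lemma 2.1(i) finish the proof. □

Let $\mathbf b$ have components $b_j=P_j(0)=2\{q_j-q_j(\alpha/2)\}/\alpha$.

**Corollary 5.1.** *Suppose (5.1) holds and $\mathbf Z_n$ has a limit with finite variances. Then the limit has mean $c\mathbf b$ for some $c\in\mathbb R$, and covariances*

$$\Sigma_{ij}=Q^0_{ij}+\int_{\mathbb R}P_i(\mathrm i\omega)P_j(-\mathrm i\omega)\,\mu(d\omega) \tag{5.4}$$

*for a finite symmetric measure $\mu$ with all moments. Every such pair $(c,\mu)$ occurs, with a normal limit, in a model satisfying (5.1). For each $J$, the variances $\Sigma_{11},\dots,\Sigma_{JJ}$ determine $(\Sigma_{ij})_{i,j\le J}$.*

**Proof of Corollary 5.1:** The variables $X^{(l)}(0)$ in Theorem 5.1 are now square integrable, so they are also mean square derivatives. By stationarity they have mean 0 for $l\ge1$. Take $c=EX(0)$ and let $\mu$ be the spectral measure of $X-c$. Conversely, the stationary Gaussian process with mean $c$ and spectral measure $\mu$ has a regular version.

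Finally, $|P_j(\mathrm i\omega)|^2$ is a polynomial in $\omega^2$ of degree exactly $j-1$. So the first $J$ variances determine the even moments of $\mu$ up to order $2J-2$, and its odd moments vanish. □

**Remarks.** (i) By Plancherel's formula, the MS limit corresponds to $c=0$ and $\mu(d\omega)=|\hat k_1(\omega)|^2d\omega/(2\pi c_\alpha)$. Since $P_2(z)=(2-3\alpha)/4-z/2$, subtracting this case from (5.4) gives

$$\Sigma_{12}-Q_{12}=\tfrac14(2-3\alpha)(\Sigma_{11}-Q_{11}).$$

(ii) The exponent 1 in (5.1) is sharp. As $Q_{12}=-\alpha Q_{11}/2$, the last identity fails for $\boldsymbol\Sigma=\sigma^2\mathbf Q$ with $\sigma>1$. So the over-dispersed law $N(\mathbf 0,\sigma^2\mathbf Q)$ is the limit in no model satisfying (5.1). By Theorem 4.1 it is the limit in a subordinator model with bounded moments of every order below 1.

### 5.2 Subordinator Models

**Theorem 5.2.** *Suppose a subordinator model ($\gamma=1$) satisfies (5.1), and $\mathbf Z_n\Rightarrow N(\mathbf 0,\mathbf Q)*\nu$.*

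*(i) The law $\nu$ is carried by a compact arc $\{(P_j(D)x(u))_{j\ge1}:|u|\le L\}$, for some $x\in C^\infty(\mathbb R)$ and $L<\infty$.*

*(ii) If the limit is normal, or if $ES^{\mathrm i\omega}\ne0$ for all real $\omega$, then the limit is $N(c\mathbf b,\mathbf Q)$ for some $c\in\mathbb R$.*

*Conversely, each $N(c\mathbf b,\mathbf Q)$ is the limit in a subordinator model satisfying (5.1).*

**Proof of Theorem 5.2:** Now put $\mathbf y(u)=\mathbf B(e^u)$. This deterministic function satisfies (5.3) with $a(u)=\alpha+y_1(u)/\sqrt{\psi(e^u)}\in[0,1]$. Let $f$ be the density of $\log S$, and let $I$ be a unit interval with $\int_If>0$.

We saw in the proof of Theorem 5.1 that $\sup_{t\ge1}E|Y_j(t)|<\infty$. With (3.2) and Lemma 3.1(i), this gives

$$\sup_{u\ge0}\int_I|y_j(u-v)|f(v)\,dv<\infty .$$

Integrating over $u$ in intervals of length 2 shows that $\int_u^{u+1}|y_j|$ is bounded for large $u$. Two uses of (5.3) then show that $y_j$ and $y_j'$ are bounded near $+\infty$. In particular $a(u)\to\alpha$.

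Along some sequence $u_m\to\infty$, therefore, $\mathbf y(u_m+\cdot)$ converges locally uniformly in each coordinate to a function $\mathbf y^*=(P_j(D)x)_{j\ge1}$. Theorem 3.1 and the bound on $y_j'$ give $\mathbf y(u-\log S)\Rightarrow\nu$ as $u\to\infty$ through the reals. Hence $\mathbf y^*(u-\log S)$ has law $\nu$ for every $u$. That is, for bounded Borel $F$,

$$(F\circ\mathbf y^*)*f\equiv\int F\,d\nu. \tag{5.5}$$

Choose $\omega_0>0$ with $\hat f\neq0$ on $[-\omega_0,\omega_0]$. Fix a real Schwartz function $\varphi\ne0$ with $\hat\varphi$ supported in $[-\frac12,\frac12]$. Put

$$\Theta(u)=(L^2-u^2)\varphi(\omega_0u)^2,\qquad L=C_0/\omega_0,$$

where $C_0^2>\int u^2\varphi^2/\int\varphi^2$. Then $\int\Theta>0$, $\Theta\le0$ off $[-L,L]$, and $\hat\Theta$ is supported in $[-\omega_0,\omega_0]$.

We use Wiener's division lemma (Korevaar, 2004, Chapter II). It states that if $f,\Theta\in L^1$, the support of $\hat\Theta$ is compact, and $\hat f$ has no zero there, then $\Theta=f*h$ for some $h\in L^1$. Convolving (5.5) with $h$ gives

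$$\int F(\mathbf y^*(-u))\Theta(u)\,du=\int F\,d\nu\int\Theta .$$

Let $F$ be the indicator of the complement of $\mathbf y^*([-L,L])$. The left side is then at most 0, so $\int F\,d\nu=0$. This proves (i).

If $\hat f$ has no real zero, let $\omega_0\to\infty$ to see that $\nu$ is a point mass. If the limit is normal, the marginals of $\nu$ are normal and, by (i), bounded. So again $\nu$ is a point mass. Corollary 5.1 places it at $c\mathbf b$, which proves (ii).

For the converse, take an admissible $\zeta$ equal to $c/\hat k_1(0)$ for large $u$. By (4.1) and (4.2), $B_j$ is bounded and tends to $cb_j$. Apply Theorem 3.1 and (4.7). □

### 5.3 Summary of the Possible Limits

| | No moment condition | Under (5.1) |
|---|---|---|
| All models | Exactly $N(\mathbf 0,\mathbf Q^0)*\nu$, with $\nu$ arbitrary | Exactly those with $\nu$ the law of $(P_j(D)X(0))_j$, $X$ regular |
| Subordinator models | Exactly $N(\mathbf 0,\mathbf Q)*\nu$, with $\nu$ arbitrary | $\nu$ must lie on a compact arc; the normal limits are exactly $N(c\mathbf b,\mathbf Q)$ |

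## 6 Discussion

The normal factor in Theorem 2.1 goes back to Karlin (1967), who treated fixed, regularly varying frequencies; see also Gnedin, Hansen & Pitman (2007) and Barbour & Gnedin (2009). Lemma 2.1(iii) is essentially his theorem, under a hypothesis which holds only in probability. Schweinsberg (2010) obtained first order results and counterexamples under hypotheses of that kind.

For $\mathrm{PD}(\alpha,\theta)$, Bercu & Favaro (2026) prove (1.1) in $\ell^2$, and Maller & Shemehsavar (2026) treat weighted sums of the whole spectrum. The closest work to Section 3 is Wang (2026), who splits the fluctuations of $K_n$ in $\mathrm{PD}(\alpha,\theta)$ into a sampling part and a frequency part. Garza & Wang (2026) do the same for $M_{jn}$. The identity $\mathbf Q=\mathbf Q^0+\mathbf R$ expresses that splitting. Wang also separates the small jumps from the total mass. We need this separation in total variation, because $\mathbf B$ may oscillate rapidly.

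These papers compute the limit for given models. To our knowledge, the set of attainable limits and its dependence on first moments have not been determined before.

Two ideas are borrowed from analysis. Lemma 4.1 is a form of the Douady–Peetre observation that a function and its derivatives decouple in $L^\kappa$ for $\kappa<1$ (Peetre, 1975), and is related to Lusin type theorems such as Alberti (1991). The use of nonvanishing Fourier transforms in Sections 4 and 5 is Wiener's Tauberian method.

The results bear on the normal confidence interval for $\alpha$ based on $M_{1n}/K_n$ and (1.1), proposed by Bercu & Favaro (2026). Convolution cannot increase the mass which a centred normal law gives to a symmetric interval. So in any mixed subordinator model where $\mathbf Z_n$ converges, the limiting coverage is at most the nominal level. By Theorem 4.1 it can be arbitrarily close to 0.

We have not determined which nondegenerate arcs, if any, occur in Theorem 5.2(i) when $ES^{\mathrm i\omega}$ has zeros. Nor have we treated the Ewens case $\alpha=0$, or the bound of Section 3 for Lévy measures without a density.

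## 7 Appendix: Proofs of Lemmas 2.1, 3.1, 4.1 and 4.2

### 7.1 Proof of Lemma 2.1

(i) Work conditionally on $\mathcal F$. Let $L_{jn}$ count the species seen at least $j$ times, so that $K_n=L_{1n}$ and $M_{jn}=L_{jn}-L_{j+1,n}$. Given that one species has count $m$, the count of another is binomial with $n-m$ trials. The indicators making up $L_{jn}$ are therefore pairwise nonpositively correlated, and $\operatorname{Var}L_{jn}\le EK_n$.

The total variation distance between the binomial$(n,p)$ and Poisson$(np)$ laws is at most $p$ (Barbour & Hall, 1984). Summing over species gives $|EK_n-\Phi(n)|\le1$ and $|EM_{jn}-\Phi_j(n)|\le1$. As $\Phi(n)\ge1-e^{-1}$,

$$E(K_n-\Phi(n))^2+E(M_{jn}-\Phi_j(n))^2\le C\Phi(n). \tag{7.1}$$

Part (i) follows from (7.1), (3.1) and $\Phi(n)\to\infty$.

(ii) The function $a_0(t)=\Phi_1(t)/\Phi(t)=t\Phi'(t)/\Phi(t)$ lies in $[0,1]$, and $ta_0'(t)$ is bounded by an absolute constant. By (i) and (2.2), $a_0(t)\to\alpha$ in $L^1$ as $t\to\infty$ through the reals. Hence for $c>0$,

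$$\frac{\Phi(ct)}{\Phi(t)}=\exp\int_1^ca_0(st)\frac{ds}s\to c^\alpha\quad\text{in probability}.$$

Any sequence $t\to\infty$ has a subsequence along which this holds almost surely for all rational $c$.

The functions $z\mapsto\Phi(zt)/\Phi(t)$ are analytic on $\operatorname{Re}z>0$ and bounded there by $C(1+|z|)$. By Vitali's theorem they converge to $z^\alpha$ along the subsequence, together with all derivatives. Since $\Phi_j(t)=(-1)^{j-1}t^j\Phi^{(j)}(t)/j!$, we get $\Phi_j(ct)/\Phi(t)\to q_jc^\alpha$. By (2.1) this is the assertion for a spanning set of $\mathcal H$.

(iii) Work conditionally on $\mathcal F$, along subsequences on which the limits needed from (ii) hold almost surely. Put

$$f(m)=\sum_j\xi_j\big(\mathbf 1_{\{m=j\}}-q_j\mathbf 1_{\{m\ge1\}}\big),\qquad W_n=\sum_j\xi_j(M_{jn}-q_jK_n).$$

Let $N$ be an independent Poisson$(n)$ sample size. Then $W_N$ is a sum over species of independent, uniformly bounded variables. Its mean is $\sqrt{\Phi(n)}\,\xi^T\mathbf Y(n)$. Its variance is $\sum_ih(np_i)$, where $h(x)=\operatorname{Var}f(\mathrm{Poisson}(x))$ belongs to $\mathcal H$. Moreover

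$$\int h\rho_\alpha=\sum_{m\ge1}q_mf(m)^2-\xi^T\mathbf R\xi=\xi^T\mathbf Q^0\xi .$$

By (ii) and Lindeberg's theorem, $W_N/\sqrt{\Phi(n)}-\xi^T\mathbf Y(n)\Rightarrow N(0,\xi^T\mathbf Q^0\xi)$.

To replace $N$ by $n$, let $\mu_j(m)=EL_{jm}$. The function $\mu_1$ is increasing and concave, with $\mu_1(0)=0$. So for $m\ge n/2$,

$$\mu_j(m+1)-\mu_j(m)=\frac{j\,EM_{j,m+1}}{m+1}\le\frac{j\mu_1(m+1)}{m+1}\le\frac{2j\mu_1(n)}n .$$

Since $L_{jm}$ is nondecreasing in $m$,

$$E|L_{jN}-L_{jn}|=E|\mu_j(N)-\mu_j(n)|\le\frac{2j\mu_1(n)}{\sqrt n}+\mu_1(n)P(N<n/2)\le\frac{C_j\Phi(n)}{\sqrt n}.$$

This is $o(\sqrt{\Phi(n)})$, because $\Phi(n)/n\to0$ by dominated convergence.

Finally apply (3.1) with $(m,k)=(M_{jn},K_n)$ and $(m',k')=(\Phi_j(n),\Phi(n))$. The remainder $\Delta$ tends to 0 in probability, by (7.1) and $M_{jn}/K_n\to q_j$. □

### 7.2 Proof of Lemma 3.1

We may condition on $\gamma$ throughout.

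(i) Let $V_h$ be the numerator of $U_h$, and put $h_1(x)=xh'(x)$. Then $tV_h'(t)=V_{h_1}(t)$, so

$$\sup_{t_0\le t\le et_0}|V_h(t)|\le|V_h(t_0)|+\int_{t_0}^{et_0}|V_{h_1}(t)|\frac{dt}t .$$

Also $EV_h(t)^2=\gamma\rho[h^2](t)\le C_h\gamma\psi(t)$, and likewise for $h_1$. On this interval $\psi(t_0)\le\psi(t)\le e\psi(t_0)$, since $\psi$ is increasing and concave. Part (i) follows.

(ii) Let $\eta_\delta$ be the set of points $w_i\le\delta$, with sum $s_\delta$. Then $S_\delta=S-s_\delta$ is independent of $\eta_\delta$. Its law is absolutely continuous apart from an atom at 0 of mass $e^{-\gamma\bar\rho(\delta)}$. This mass tends to 0 with $\delta$, so $S$ has a density.

Let $d_\varepsilon(s)$ be the total variation distance between the laws of $S_\varepsilon+s$ and $S_\varepsilon$. Continuity of translation in $L^1$ gives $\limsup_{s\to0}d_\varepsilon(s)\le e^{-\gamma\bar\rho(\varepsilon)}$. For $\delta<\varepsilon$, $S_\delta$ is $S_\varepsilon$ plus an independent variable. Hence

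$$d_{TV}\big((S,\eta_\delta),(S_\delta,\eta_\delta)\big)\le Ed_\varepsilon(s_\delta).$$

Since $s_\delta\to0$ and $\varepsilon$ is arbitrary, the left side tends to 0 as $\delta\downarrow0$. So does $d_{TV}(S_\delta,S^*)$, and therefore so does $d_{TV}((S,\eta_\delta),(S^*,\eta_\delta))$.

Deleting the points above $\delta$ from the sum defining $U_h(t)$ changes it by at most

$$\frac{\|h\|_\infty\,\#\{i:w_i>\delta\}}{\sqrt{\gamma\psi(t)}},$$

which tends to 0 as $t\to\infty$. After this deletion, the two expectations in the lemma involve the same bounded function of $(S,\eta_\delta)$ and of $(S^*,\eta_\delta)$. Let $n\to\infty$ and then $\delta\downarrow0$. □

### 7.3 Proof of Lemma 4.1

Write $\mathcal N(f)=\int_0^1|f|^\kappa$, which is subadditive. We first show that for every $d\ge0$ and $\varepsilon'>0$ there is $\beta\in C_c^\infty(0,1)$ with

$$\mathcal N(\beta^{(d)}-1)<\varepsilon'. \tag{7.2}$$

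Choose $f_0\in C_c^\infty(0,1)$ with $\mathcal N(f_0-1)<\varepsilon'/2$. This settles $d=0$.

For $d\ge1$, take distinct $z_1,\dots,z_d\in(0,1)$ and a smooth, compactly supported probability density $\varphi$. Put $f_i(u)=\delta^{-1}\varphi((u-z_i)/\delta)$. As $\delta\downarrow0$, the matrix $(\int u^lf_i)_{0\le l<d,\,1\le i\le d}$ tends to an invertible Vandermonde matrix. So there are coefficients $c_i$, bounded as $\delta\downarrow0$, such that $f=f_0-\sum_{i=1}^dc_if_i$ is orthogonal to all polynomials of degree below $d$.

For small $\delta$, the $d$-fold integral $\beta$ of $f$ from 0 then lies in $C_c^\infty(0,1)$. Since $\mathcal N(f_i)=O(\delta^{1-\kappa})$ and $\kappa<1$, (7.2) holds once $\delta$ is small enough.

Now use induction on $J$, starting from $\chi=0$ for $J=0$. Suppose $\chi$ works for all $j<J$. Let $d=J-1$, let $a_J\ne0$ be the leading coefficient of $P_J$, and put $h=(v_J-P_J(D)\chi)/a_J$. This function is bounded.

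Let $h_N$ be the step function whose value $h_{N,i}$ on $[i/N,(i+1)/N)$ is the average of $h$ there. Then $\mathcal N(h_N-h)\to0$. With $\beta$ from (7.2), put

$$\sigma_N(u)=N^{-d}\sum_{i=0}^{N-1}h_{N,i}\,\beta(Nu-i).$$

Its derivatives of order below $d$ are uniformly $O(1/N)$, and $\mathcal N(\sigma_N^{(d)}-h_N)\le\|h\|_\infty^\kappa\varepsilon'$. Taking $\varepsilon'$ small and then $N$ large, $\chi+\sigma_N$ works for all $j\le J$. □

### 7.4 Proof of Lemma 4.2

Since $\rho\ge\frac12\rho_\alpha$, $S$ is a stable variable plus an independent one, and so has a bounded density $f_S$. Thus $sf_S(s)\le Cs$. Since $\rho\le\frac32\rho_\alpha$, $S$ is stochastically smaller than a stable variable, so $P(S>s)\le Cs^{-\alpha}$.

Mecke's formula gives $sf_S(s)=\int_0^sw\rho(w)f_S(s-w)\,dw$ for almost every $s$. For $s\ge2$, split the integral at $\delta=s^{-\alpha}$ and at $s/2$ to obtain

$$sf_S(s)\le C\delta^{1-\alpha}+C\delta^{-\alpha}P(S>s/2)+Cs^{-\alpha}\le Cs^{-\alpha(1-\alpha)}.$$

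The density of $\log S$ at $v$ is $e^vf_S(e^v)$, so the lemma follows. □
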